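# A Sharp Capacity Law for Distributional Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional unlearning deletes part of an unwanted domain so that a model refitted to the remaining data behaves as if the whole domain were gone. Its original deletion bounds concern a model that fits only a mean. We ask how the budget grows with the capacity of the model, measured by the number $k$ of moments it can fit. For Gaussian domains with shared covariance and divergence $\mathrm{KL}$, we show that the largest fraction of unwanted data that can stay is
$$\exp\big(-2\sqrt{k\,\mathrm{KL}}-\mathrm{KL}+o(1)\big)$$
in every dimension. The exponent is the removal–preservation gap on the Pareto frontier of Allouah, Guerraoui and Koyejo, evaluated at preservation level $k$. A corresponding frontier bounds the budget of every unwanted domain, in every dimension. It is evaluated at level about $k$ for Gaussian retained data and about $2k$ for log-concave retained data, and neither constant can be lowered. For Gaussian retained data and Lipschitz log-density ratios of low intrinsic dimension, we determine the budget of each instance. The main tool is a sharp comparison between the moments of a polynomial.

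## 1 Introduction

Removing a whole domain from a training set is costly, because most unlearning methods pay for each deleted example. Allouah, Guerraoui and Koyejo (2026) proposed deleting only a well-chosen part. They model the unwanted and retained domains as distributions $p_1$ and $p_2$, and require the refitted distribution to be far from $p_1$ and close to $p_2$. For Gaussians with shared covariance, they show that the best removal level at preservation level $\varepsilon$ is
$$\alpha(\varepsilon)=\big(\sqrt{\varepsilon}+\sqrt{\mathrm{KL}(p_1\|p_2)}\big)^2. \tag{1}$$
They also bound the number of deletions needed by two selection rules.

Those bounds assume that the refitted model is a Gaussian of known variance, which notices only the mean of the edited data. A model that also fits the variance notices that a tail has been cut off. A model that fits the entire distribution is restored exactly only by full removal, since no positive multiple of a Gaussian density lies below one of its translates. The saving therefore depends on the learner as well as on the data. This raises our question: *how much of an unwanted domain can be kept, as a function of the capacity of the model trained on what remains?*

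We measure capacity by polynomial degree. Let $\rho_k$ be the largest fraction of $p_1$ that can be kept while the edited data have the same moments as $p_2$ up to degree $k$.

**Contributions.**

- *Capacity law:* For Gaussians with shared covariance, $\log(1/\rho_k)=\alpha(k)-k+o(1)$, with an explicit error rate that is independent of the dimension (Corollary 8).
- *Arbitrary domains:* For every $p_1$ and every log-concave $p_2$, a removal–preservation frontier bounds $\log(1/\rho_k)$, with optimal constants (Theorem 3). Against Gaussian retained data, a mean shift is asymptotically the most expensive domain whose log-density ratio has a given Lipschitz constant (Corollary 4).
- *Instance-wise answer:* For standard Gaussian $p_2$ and Lipschitz log-density ratios of low intrinsic dimension, $\rho_k$ is asymptotically the minimum of $p_1/p_2$ over the ball of radius $\sqrt{2k}$ (Theorem 6).
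- *Algorithm and robustness:* A linear program attains the Gaussian law from samples (Proposition 7). With a positive preservation tolerance, we determine the exponent to within 5% (Proposition 9).

### 1.1 Related Work

**Distributional unlearning.** Pandey and Kulkarni (2026) restate the framework in terms of hypothesis tests and compute frontiers for further families. Their Gaussian deletion guarantees still refit a location parameter. Mohanty et al. (2026) study density-ratio thresholding at a fixed budget without a parametric model. We instead vary the learner and determine the budget it forces.

**Moment matching by deletion.** Matching moments under a density constraint is Markov's moment problem (Krein and Nudelman, 1977), and $\rho_k$ is a zonoid depth (Koshevoy and Mosler, 1997). Lemma 2 is the classical duality for these objects. Our linear program is a relaxation of cardinality matching (Zubizarreta et al., 2014).

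The closest quantitative results come from statistical-query lower bounds. Diakonikolas, Kane and Pittas (2026) reweight a shifted Gaussian, with weights bounded above and below, to match many moments of a centered one. Corollary 10 gives the exact asymptotic threshold for that problem. Diakonikolas, Iakovidis, Kane and Ma (2026, Lemma 5.18) delete a Gaussian tail $(t,\infty)$ and restore $\lfloor t^2/32\rfloor$ moments while raising the density by a factor $1+o(1)$. Theorem 3(ii) restores $(1-o(1))t^2/2$ moments with a factor $1+o(1)$, for any set of the same measure in any dimension.

**Polynomial inequalities.** In one variable, $\sqrt{2k}$ is the classical Mhaskar–Saff radius of the Gaussian weight (Mhaskar and Saff, 1987). Our lower bounds use Gauss quadrature in the manner of the Chebyshev–Markov–Stieltjes inequalities.

For arbitrary domains we need a dimension-free comparison with the $L^1$ norm of a degree-$k$ polynomial. Hypercontractivity (Nelson, 1973) gives the sharp base for comparison with $L^2$, but yields only $\|P\|_2\le e^k\|P\|_1$ (Janson, 1997). Eskenazis and Ivanisvili (2020) lowered $e$ to $2.69076$ on the discrete cube, and hence in Gauss space. Theorem 5 gives the optimal Gaussian base $\sqrt3$. For log-concave measures, it gives an explicit base in inequalities of Bourgain (1991) and Carbery and Wright (2001).

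We know of no earlier proof of Theorem 5, but its ingredients have precedents. Bourgain used transport, and Carbery and Wright used subharmonicity. Eskenazis and Ivanisvili used complex analysis in the noise parameter, which we apply to $\log|P|$ rather than to $P$.

## 2 Degree-$k$ Unlearning: Definition and Implications

**Problem Statement.** Let $p_1,p_2$ be densities on $\mathbb R^d$ with finite moments, and write $\mathbb E_1,\mathbb E_2$ for their expectations. A *selection rule* is a measurable function $w:\mathbb R^d\to[0,1]$. It keeps an unwanted sample $x$ with probability $w(x)$, so it keeps the fraction $\rho=\mathbb E_1w$. Retained samples are never deleted. If the domains have proportions $\pi_1,\pi_2>0$, the edited distribution is
$$p=\frac{\pi_1wp_1+\pi_2p_2}{\pi_1\rho+\pi_2}.$$

**Definition 1 (Degree-$k$ Unlearning).** A rule $w$ is *$k$-exact* if $\mathbb E_pP=\mathbb E_2P$ for every polynomial $P$ of degree at most $k$. Equivalently,
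$$\mathbb E_1[wP]=\rho\,\mathbb E_2P\qquad\text{whenever }\deg P\le k.$$
We write $\rho_k$ for the largest fraction kept by a $k$-exact rule. The deletion budget is $1-\rho_k$.

The second form shows that $\rho_k$ does not depend on the proportions. All proofs are in Appendix A.

**Downstream Learners.** Suppose a learner's loss is a polynomial of degree at most $k$ in the data point. A $k$-exact rule gives it the same population risk function as full removal. Examples include least squares, principal component analysis, and networks with polynomial activations and squared loss. The definition also describes maximum likelihood in polynomial exponential families.

**Proposition 1 (Maximum Likelihood).** *Let $p_2$ be Gaussian, let $k\ge2$ be even, and let $\mathcal P_k$ consist of all densities $e^P$ with $\deg P\le k$. If $w$ is $k$-exact, then $p_2$ is the unique maximizer of $\mathbb E_p\log p'$ over $p'\in\mathcal P_k$. Conversely, if $p_2$ is a maximizer, then $w$ is $(k-1)$-exact.*

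A fitted model equal to $p_2$ attains the endpoint $(\alpha,\varepsilon)=(\mathrm{KL}(p_1\|p_2),0)$ of the frontier. For the known-variance model of Allouah et al., this happens precisely when $w$ is $1$-exact.

Simple ranking rules already fail at $k=2$. For two distinct unit-variance Gaussians on the line, both distance-based removal and density-ratio thresholding keep an interval. A Gaussian conditioned on a proper interval has strictly smaller variance. These rules are therefore $2$-exact only when they delete everything.

**Duality.** Write $P_+=\max(P,0)$.

**Lemma 2.** *For any two probability measures with finite $k$-th moments,*
$$\rho_k=\inf\{\mathbb E_1P_+:\ \deg P\le k,\ \mathbb E_2P=1\}.$$

The budget is thus governed by how well a polynomial can concentrate on a region where unwanted data are scarce relative to retained data.

## 3 Deletion Budgets and Sample Complexity

We first bound the budget of an arbitrary domain, then prove a matching lower bound, and finally pass to samples. Table 1 lists the resulting laws.

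| Retained $p_2$ | Unwanted $p_1$ | $\log(1/\rho_k)$ |
|---|---|---|
| $\mathcal N(0,I)$ | $\mathcal N(\mu,I)$, $\lVert\mu\rVert=\Delta$ | $\Delta\sqrt{2k}+\Delta^2/2+O(\Delta k^{-1/6})$ |
| $\mathcal N(0,I)$ | finite mixture of the $\mathcal N(\mu_j,I)$ | $\sqrt{2k}\,\mathrm{dist}(0,\mathrm{conv}\{\mu_j\})+O(1)$ |
| $\mathcal N(0,I)$ | $\mathcal N(\mu,\Sigma)$, $\lambda_{\min}(\Sigma)=\frac1{1+\theta}$ | $\theta k+O(\sqrt k)$ |
| exponential, rate $1$ | exponential, rate $1+\theta$ | $2\theta k+O(\sqrt k)$ |

*Table 1: Optimal kept fractions, where $\theta>0$. The implied constant is absolute in the first row and depends on the pair in the others.*

### 3.1 Arbitrary Domains

Define the removal–preservation gap
$$\mathcal F(\varepsilon)=\sup\big\{\mathrm{KL}(q\|p_1)-\mathrm{KL}(q\|p_2):\ \mathrm{KL}(q\|p_2)\le\varepsilon\big\},$$
where $q$ ranges over all distributions. The divergences are in the opposite order from those of Allouah et al. For Gaussians with shared covariance the two frontiers agree: $\mathcal F(\varepsilon)=\alpha(\varepsilon)-\varepsilon$, with $\alpha$ as in (1).

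For $k\ge1$, put
$$K=\begin{cases}k&\text{if }p_2\text{ is Gaussian},\\ 2k&\text{if }p_2\text{ is any other log-concave density}.\end{cases}$$

**Theorem 3 (Frontier Bound).** *Let $p_2$ be log-concave. For every $p_1$, $d$ and $k\ge1$:*

*(i) $\log(1/\rho_k)\le\mathcal F\big(K+2K^{1/3}\big)$.*

*(ii) If $t>0$ and $\eta\in(0,1/6]$ satisfy*
$$p_2\{x:\ p_1(x)<t\,p_2(x)\}\le\exp\big(-K-2K^{1/3}\log(2/\eta)\big), \tag{2}$$
*then $\rho_k\ge(1-2\eta)t$.*

Exact rejection sampling keeps the fraction $\inf p_1/p_2$, which is often zero. Against a degree-$k$ learner, part (ii) replaces this infimum by roughly the $e^{-K}$-quantile of the ratio. Section 4.1 shows that neither value of $K$ can be reduced by a constant factor.

**Corollary 4 (Mean Shifts Are Extremal).** *Let $p_2=\mathcal N(0,I_d)$ and suppose $\log(p_2/p_1)$ is $L$-Lipschitz. Then $\mathrm{KL}(p_2\|p_1)\le L^2/2$, and*
$$\log(1/\rho_k)\le L\sqrt{2k}+\mathrm{KL}(p_2\|p_1)+\sqrt2\,Lk^{-1/6}.$$

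By the first row of Table 1, a mean shift of length $L$ attains both leading terms. Both results rest on the following inequality.

**Theorem 5 (Moment Comparison).** *Let $p_2$ be log-concave and $\deg P\le k$. For all $0<u<v<\infty$,*
$$\|P\|_{L^v(p_2)}\le\Big(\frac{2v}{u}-1\Big)^{K/2}\|P\|_{L^u(p_2)}.$$
*For Gaussian $p_2$ and $u=1$, the base $2v-1$ is optimal for every $v>1$.*

When $u$ is an even integer, the Gaussian case follows by applying Nelson's inequality to $P^{u/2}$. Deletion requires $u=1$. Taking $v=1/(1-\lambda)$ makes the constant $\exp(K\operatorname{artanh}\lambda)$. Since $\operatorname{artanh}\lambda$ has no quadratic term, the correction in Theorem 3 is only of order $K^{1/3}$. This is why the error in Corollary 4 vanishes.

### 3.2 The Budget of Each Instance

**Theorem 6 (Horizon).** *Let $p_2=\mathcal N(0,I_d)$. Suppose $f=\log(p_2/p_1)$ is $L$-Lipschitz and depends only on the projection of $x$ onto an $m$-dimensional subspace. For $k\ge\max(m,2)$,*
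$$\Big|\log\frac1{\rho_k}-\max_{\|x\|\le\sqrt{2k}}f(x)\Big|\le C\,L\,m^{2/3}k^{-1/6},$$
*where $C$ is an absolute constant.*

For fixed $L$ and $m$, this says
$$\rho_k=(1+o(1))\min_{\|x\|\le\sqrt{2k}}\frac{p_1(x)}{p_2(x)}.$$
Inside the ball, a degree-$k$ learner forces as much deletion as a learner that sees the whole density. Beyond a thin boundary layer, a shortage of unwanted samples costs asymptotically nothing.

### 3.3 Finite Samples

Given independent samples $X_1,\dots,X_{n_1}$ from $p_1$ and $n_2$ samples from $p_2$, write $\hat{\mathbb E}_1,\hat{\mathbb E}_2$ for the empirical means. Let $D=\binom{d+k}{k}$.

**Algorithm (Moment-Matching Removal).**

1. For each nonconstant monomial $P$ of degree at most $k$, impose $\sum_iw_i\big(P(X_i)-\hat{\mathbb E}_2P\big)=0$.
2. Find a vertex maximizing $\hat\rho=\frac1{n_1}\sum_iw_i$ over $w\in[0,1]^{n_1}$ under these constraints.
3. Delete the samples with $w_i=0$, and give the others weight $w_i$.

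**Proposition 7 (Sample Complexity).** *The weighted edited data have exactly the empirical moments of the retained sample up to degree $k$. Fewer than $D$ weights lie strictly between $0$ and $1$. If $p_2$ is log-concave, $t$ and $\eta$ are as in Theorem 3(ii), and*
$$\min(tn_1,n_2)\ge\frac{64\cdot3^KD}{\eta^2\delta^2},$$
*then $\hat\rho\ge(1-6\eta)t$ with probability at least $1-\delta$.*

The algorithm needs neither density. For a fixed Gaussian shift, taking $\eta=1/k$ allows $t=(1-o(1))\rho_k$, so it attains the population law.

## 4 Case Studies

### 4.1 Gaussians, Mixtures and Exponentials

**Corollary 8 (Capacity Laws).** *The four formulas in Table 1 hold for $k\ge2$. In particular, for Gaussians with shared covariance and $\mathrm{KL}=\mathrm{KL}(p_1\|p_2)$,*
$$\log\frac1{\rho_k}=\big(\sqrt k+\sqrt{\mathrm{KL}}\big)^2-k+O\big(\sqrt{\mathrm{KL}}\;k^{-1/6}\big).$$
*In both the Gaussian and log-concave cases, Theorem 3(i) fails if $K$ is replaced by $cK$ with $c<1$.*

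For Gaussians with shared covariance, a constant fraction can therefore be kept exactly when $k\,\mathrm{KL}=O(1)$. As $\mathrm{KL}\to0$, the budget passes one half at $k\sim(\log2)^2/(4\,\mathrm{KL})$. For mixtures, the leading cost depends on the convex hull of the component means. If this hull contains the retained mean, a constant fraction can be kept at every degree.

### 4.2 A Positive Preservation Tolerance

Take $\pi_1=\pi_2$. Let $\rho_{k,\varepsilon}$ be the largest kept fraction subject to
$$(\mathbb E_pP-\mathbb E_2P)^2\le2\varepsilon\,\mathbb E_2P^2\qquad\text{whenever }\deg P\le k. \tag{3}$$
For Gaussian $p_2$ and $k=1$, this is exactly the preservation constraint of Allouah et al. on the refitted Gaussian.

**Proposition 9 (Tolerance).** *Let $p_2=\mathcal N(0,I_d)$ and $p_1=\mathcal N(\mu,I_d)$, with $\|\mu\|=\Delta>0$ fixed. Put $h=\log(1/\varepsilon)$. As $k,h\to\infty$,*
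$$(1-o(1))\,\Delta\sqrt{2\min\{k,h/\log3\}}\le\log\frac1{\rho_{k,\varepsilon}}\le(1+o(1))\,\Delta\sqrt{2\min\{k,h\}}.$$

The bounds agree when $\varepsilon\le3^{-k}$, and their leading terms never differ by more than a factor $\sqrt{\log3}<1.05$. At $k=1$, the simplified bounds of Allouah et al. certify kept fractions of order $\varepsilon^{1/2}$ for random removal and $\varepsilon^{1/4}$ for selective removal. The optimal fraction is $\varepsilon^{o(1)}$ at every degree.

### 4.3 Bounded Deletion

In the realizable contamination model, every point must survive with probability at least $b$.

**Corollary 10 (Bounded Deletion).** *Fix $b\in(0,1)$, and let $p_1=\mathcal N(\Delta,1)$ and $p_2=\mathcal N(0,1)$. As $\Delta\downarrow0$, the largest $k$ admitting a $k$-exact rule with $b\le w\le1$ is*
$$(1+o(1))\,\frac{\log^2(1/b)}{8\Delta^2}.$$

## 5 Conclusion and Future Work

The saving from selective removal depends on the capacity of the learner, and a removal–preservation frontier controls this dependence. For Gaussian shifts, the kept fraction decays like $\exp(-2\sqrt{k\,\mathrm{KL}})$. Three limitations remain.

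**Instance-wise bounds.** Theorem 3 has optimal constants, but it is not tight for every pair, since distinct distributions may already share $k$ moments. We have no analogue of Theorem 6 when the density ratio depends on many more than $k$ directions.

**Tolerance and rounding.** The leading constant in Proposition 9 is open when $\varepsilon$ is much larger than $3^{-k}$. Proposition 7 may also downweight up to $D-1$ samples instead of keeping or deleting them outright.

**Other learners.** Our guarantees cover polynomial losses and polynomial exponential families. We have not studied other measures of capacity or run experiments.

## A Proofs

Function norms are taken under $p_2$, and $\gamma$ denotes the standard Gaussian measure. The letter $C$ denotes an absolute constant that may change from line to line. We use five standard facts.

**(F1) Gibbs' inequality.** For $g\ge0$, we have $\mathbb E_\nu\log g\le\log\mathbb E_\mu g+\mathrm{KL}(\nu\|\mu)$.

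**(F2) Gaussian entropy decay** (Bakry et al., 2014, §5.2). Let $X\sim\nu$ and $Y\sim\gamma$ be independent, and let $|t|\le1$. The law $\nu_t$ of $tX+\sqrt{1-t^2}\,Y$ satisfies $\mathrm{KL}(\nu_t\|\gamma)\le t^2\,\mathrm{KL}(\nu\|\gamma)$.

**(F3) Displacement convexity** (McCann, 1997; Ambrosio et al., 2008, §9.4). Let $\mu$ be log-concave, and let $\nu\ll\mu$ have a finite second moment. Let $(X,Y)$ be an optimal coupling of $(\nu,\mu)$ for the quadratic cost. For $s\in[0,1]$, the law of $sX+(1-s)Y$ has relative entropy at most $s\,\mathrm{KL}(\nu\|\mu)$ with respect to $\mu$.

**(F4) Gaussian concentration** (Bakry et al., 2014, §5.4). If $f$ is $L$-Lipschitz, then $\log\mathbb E_\gamma e^{s(f-\mathbb E_\gamma f)}\le s^2L^2/2$ for all real $s$.

**(F5) Hermite zeros** (Szegő, 1975, §§3.4, 6.3–6.32). Let $H_N$ be the monic orthogonal polynomial of degree $N\ge2$ for $\mathcal N(0,1)$. Its zeros are the nodes of a quadrature rule with positive weights that is exact through degree $2N-1$. The extreme zeros are $\pm(2\sqrt N-O(N^{-1/6}))$, and consecutive zeros are $O(N^{-1/6})$ apart. The two zeros nearest the origin are $O(N^{-1/2})$.

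### A.1 Maximum Likelihood and Duality

*Proof of Proposition 1.* If $w$ is $k$-exact, then $\mathbb E_p\log p'=\mathbb E_2\log p'$ on $\mathcal P_k$. This is uniquely maximized at $p_2$.

Conversely, suppose $p_2$ is a maximizer. Let $\deg P\le k-1$ and $R=P-\eta\|x\|^k$, with $\eta>0$. Since $R$ is bounded above, $e^{sR}p_2/\mathbb E_2e^{sR}$ belongs to $\mathcal P_k$ for every $s>0$. Optimality gives $\mathbb E_pR\le s^{-1}\log\mathbb E_2e^{sR}$. Letting $s\downarrow0$ and then $\eta\downarrow0$ yields $\mathbb E_pP\le\mathbb E_2P$. The same holds for $-P$. ∎

*Proof of Lemma 2.* Consider the set of linear functionals $P\mapsto\mathbb E_1[wP]$, with $0\le w\le1$, on polynomials of degree at most $k$. This set is convex, and it is compact by weak-* compactness of the set of rules. Its support function is $\mathbb E_1P_+$. It therefore contains the functional $\rho\,\mathbb E_2$ if and only if $\rho\,\mathbb E_2P\le\mathbb E_1P_+$ for all such $P$. For $\rho\ge0$, only polynomials with $\mathbb E_2P>0$ impose a restriction, and these can be normalized. ∎

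### A.2 Moment Comparison

**Lemma 11.** *For each $z\in(0,1)$ there is a random variable $T\in[-1,1]$ with $\mathbb ET^2=2z^2/(1+z^2)$ such that every univariate polynomial $R$ of degree at most $n$ satisfies*
$$\log|R(1)|\le n\log(1/z)+\mathbb E\log|R(T)|.$$

*Proof.* Let $\Theta$ have the Poisson density $\frac1{2\pi}\frac{1-z^2}{|e^{i\theta}-z|^2}$ on $[-\pi,\pi]$, and set $T=\frac{2z}{1+z^2}\cos\Theta$. The identity $\mathbb E\cos2\Theta=z^2$ gives the stated second moment. The function
$$G(\zeta)=\zeta^nR\Big(\frac{z}{1+z^2}\big(\zeta+\zeta^{-1}\big)\Big)$$
is a polynomial, with $G(z)=z^nR(1)$ and $|G(e^{i\Theta})|=|R(T)|$. Subharmonicity of $\log|G|$ gives $\log|G(z)|\le\mathbb E\log|G(e^{i\Theta})|$. ∎

*Proof of Theorem 5.* Assume $P\ne0$. Choose $z$ with $z^{-2}=2v/u-1$, so that $\mathbb ET^2=u/v$. Let $\nu=|P|^vp_2/\|P\|_v^v$ and $H=\mathrm{KL}(\nu\|p_2)<\infty$. By definition,
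$$\mathbb E_\nu\log|P|=\log\|P\|_v+H/v. \tag{4}$$
We construct laws $\nu_t$, for $|t|\le1$, such that
$$\mathrm{KL}(\nu_t\|p_2)\le t^2H,\qquad \mathbb E_\nu\log|P|\le K\log(1/z)+\mathbb E_T\,\mathbb E_{\nu_T}\log|P|. \tag{5}$$
The positive part of $\log|P|$ grows at most logarithmically, which justifies the changes in the order of integration below.

**Gaussian case.** After an affine change of variables, $p_2=\gamma$. Take independent $X\sim\nu$ and $Y\sim\gamma$, and define $\nu_t$ as in (F2). The product $P(tX+sY)P(tX-sY)$ is even in $s$ and has total degree at most $2k$ in $(t,s)$. Hence
$$R(t)=P\big(tX+\sqrt{1-t^2}\,Y\big)\,P\big(tX-\sqrt{1-t^2}\,Y\big)$$
is a polynomial in $t$ of degree at most $2k$, and $R(1)=P(X)^2$. Both arguments of $P$ have law $\nu_t$. Apply Lemma 11, average over $(X,Y)$, and divide by two. This gives (5) with $K=k$.

**Log-concave case.** Couple $X\sim\nu$ and $Y\sim p_2$ optimally, and let $\nu_t$ be the law of $t^2X+(1-t^2)Y$. The polynomial $R(t)=P(t^2X+(1-t^2)Y)$ has degree at most $2k$, and $R(1)=P(X)$. Lemma 11 and (F3) give (5) with $K=2k$.

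**Conclusion.** Applying (F1) to $|P|^u$ gives
$$\mathbb E_{\nu_t}\log|P|\le\log\|P\|_u+t^2H/u.$$
Combining this with (4), (5) and $\mathbb ET^2=u/v$ yields
$$\log\|P\|_v+H/v\le K\log(1/z)+\log\|P\|_u+H/v.$$
The entropy terms cancel, and $z^{-K}=(2v/u-1)^{K/2}$.

**Optimality.** Take $p_2=\mathcal N(0,1)$ and $P(x)=H_k(\sqrt2x)$, with $k$ even. By Cauchy–Schwarz,
$$\|P\|_1=C\int|H_k(y)|e^{-y^2/4}\,dy\le C\big(\mathbb E_\gamma[(1+y^2)H_k^2]\big)^{1/2}=C\sqrt{(2k+2)\,k!}.$$
For $1<s<v$, the density of $\mathcal N(0,s)$ relative to $\gamma$ lies in $L^{v/(v-1)}(\gamma)$. Hölder's inequality and the Hermite generating function give
$$C_{s,v}\|P\|_v\ge\mathbb E_{\mathcal N(0,s)}P=(2s-1)^{k/2}(k-1)!!\ge(2s-1)^{k/2}\sqrt{k!/k}.$$
Take $k$-th roots of the ratio of norms, let $k\to\infty$, and then let $s\uparrow v$. ∎

For $0<\lambda\le1/2$ we have $\operatorname{artanh}\lambda\le\lambda+\lambda^3/2$. Theorem 5 therefore implies
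$$\|P\|_{1/(1-\lambda)}\le e^{K(\lambda+\lambda^3/2)}\|P\|_1. \tag{6}$$

### A.3 Arbitrary Domains

*Proof of Theorem 3.* Let $\deg P\le k$ and $\mathbb E_2P=1$. Then $\mathbb E_2P_+\ge\max\{1,\|P\|_1/2\}$. Put $g=P_+/\mathbb E_2P_+$ and $q=gp_2$. By (6), for $0<\lambda\le1/2$,
$$\|g\|_{1/(1-\lambda)}\le2e^{K(\lambda+\lambda^3/2)}. \tag{7}$$

**(i)** Take $\lambda=\frac12K^{-1/3}$. Jensen's inequality gives
$$\mathrm{KL}(q\|p_2)\le\frac1\lambda\log\|g\|_{1/(1-\lambda)}\le K+\Big(\frac18+2\log2\Big)K^{1/3}\le K+2K^{1/3}.$$
We also have $\mathbb E_q\log P_+=\mathrm{KL}(q\|p_2)+\log\mathbb E_2P_+\ge\mathrm{KL}(q\|p_2)$. Thus (F1) gives
$$-\log\mathbb E_1P_+\le\mathrm{KL}(q\|p_1)-\mathrm{KL}(q\|p_2). \tag{8}$$
The right side is at most $\mathcal F(K+2K^{1/3})$. Now apply Lemma 2.

**(ii)** Let $A=\{p_1<tp_2\}$, and keep the same $\lambda$. By Hölder's inequality, (6) and (2), every polynomial of degree at most $k$ satisfies
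$$\mathbb E_2[|P|\mathbf 1_A]\le e^{\lambda K+1/16}\,p_2(A)^\lambda\,\|P\|_1\le\eta\|P\|_1. \tag{9}$$
If $\mathbb E_2P=1$, it follows that
$$\mathbb E_1P_+\ge t\big(\mathbb E_2P_+-\eta\|P\|_1\big)\ge t(1-2\eta)\,\mathbb E_2P_+\ge t(1-2\eta).$$
Lemma 2 completes the proof. ∎

*Proof of Corollary 4.* Put $f=\log(p_2/p_1)$, so that $\mathbb E_2f=\mathrm{KL}(p_2\|p_1)$. Since $\mathbb E_2e^{-f}=1$, (F4) gives $\mathbb E_2f\le L^2/2$. If $\mathrm{KL}(q\|p_2)\le\varepsilon$, then (F1) and (F4) give
$$\mathrm{KL}(q\|p_1)-\mathrm{KL}(q\|p_2)=\mathbb E_qf\le\mathbb E_2f+\inf_{s>0}\Big(\frac\varepsilon s+\frac{sL^2}2\Big)=\mathbb E_2f+L\sqrt{2\varepsilon}.$$
Apply Theorem 3(i), using $\sqrt{2k+4k^{1/3}}\le\sqrt{2k}+\sqrt2\,k^{-1/6}$. ∎

For a mean shift, $f$ is affine, and a translate of $p_2$ gives equality in the last display. This verifies the identity $\mathcal F(\varepsilon)=\alpha(\varepsilon)-\varepsilon$ stated in Section 3.1.

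### A.4 The Horizon

**Lemma 12 (Localized Polynomials).** *Let $k\ge\max(m,2)$, and let $a\in\mathbb R^m$ satisfy $\|a\|\le\sqrt{2k}$. There is a polynomial $Q$ on $\mathbb R^m$ with $2\deg Q+2\le k$ and*
$$\mathbb E_\gamma Q^2=1,\qquad \mathbb E_\gamma\big[\|x-a\|^2Q^2\big]\le\sigma^2,\qquad\text{where }\sigma=Cm^{2/3}k^{-1/6}.$$

*Proof.* If $m\ge k/64$, take $Q=1$, for which the second expectation is at most $3k$.

Otherwise, rotate so that $a=\|a\|e_1$. For $N\ge2$ and $y\in\mathbb R$, let $\xi,\xi'$ be two zeros of $H_N$ nearest to $y$. Let $Q_{N,y}$ be the polynomial $H_N(x)/((x-\xi)(x-\xi'))$, normalized in $L^2(\gamma)$. It vanishes at every other quadrature node, and $(x-y)^2Q_{N,y}^2$ has degree $2N-2$. By exactness of the quadrature,
$$\mathbb E_\gamma\big[(x-y)^2Q_{N,y}^2\big]\le\max\{|\xi-y|,|\xi'-y|\}^2. \tag{10}$$

Set $M=\lfloor(k/m)^{1/3}\rfloor\ge4$ and $N=\lfloor k/2\rfloor-mM$. Since $mM\le m^{2/3}k^{1/3}\le k/16$, we have $N\ge k/4$. Take
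$$Q(x)=Q_{N,\|a\|}(x_1)\prod_{i=2}^mQ_{M,0}(x_i).$$
Its degree is at most $k/2-2$. Moreover,
$$\sqrt{2k}-2\sqrt N\le\frac{4mM+2}{\sqrt{2k}}\le Cm^{2/3}k^{-1/6}.$$
By (10) and (F5), the first coordinate contributes at most $Cm^{4/3}k^{-1/3}$ to the required expectation. The remaining coordinates together contribute at most $Cm/M\le Cm^{4/3}k^{-1/3}$. ∎

*Proof of Theorem 6.* We may assume $L>0$. Let $x'$ be the projection of $x$ onto the given subspace, and let $F=\max_{\|x\|\le\sqrt{2k}}f(x)$.

**Lower bound.** Fix $a$ in the subspace with $\|a\|\le\sqrt{2k}$. Let $Q=Q(x')$ come from Lemma 12, and put $R=\|x'-a\|$. For $\tau>\sigma$, the polynomial
$$P=(\tau^2-R^2)Q^2 \tag{11}$$
has degree at most $k$ and satisfies $\mathbb E_2P\ge\tau^2-\sigma^2$. Lemma 2 gives
$$\rho_k\le\frac{\mathbb E_2\big[Q^2e^{-f}\mathbf 1\{R\le\tau\}\big]}{1-\sigma^2/\tau^2}. \tag{12}$$
Choose $a$ with $f(a)=F$, so that $e^{-f}\le e^{-F+LR}$.

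If $L\sigma\le1/2$, take $\tau=1/L$. Then $e^{LR}\le1+2LR$ on $\{R\le\tau\}$, and $\mathbb E_2[Q^2R]\le\sigma$. Hence
$$\rho_k\le e^{-F}\,\frac{1+2L\sigma}{1-L^2\sigma^2}\le e^{-F+3L\sigma}.$$
If $L\sigma>1/2$, take $\tau=2\sigma$. This gives $\rho_k\le\frac43e^{-F+2L\sigma}\le e^{-F+3L\sigma}$ as well.

**Upper bound.** Now let $P$ be any polynomial of degree at most $k$ with $\mathbb E_2P=1$, and define $q$ as in A.3. Put
$$U=\|x'\|^2/2-k,\qquad\lambda=\tfrac12(m/k)^{1/3},\qquad s=\lambda-\lambda^3.$$
Since $\mathbb E_2e^{(s/\lambda)\|x'\|^2/2}=\lambda^{-m}$, Hölder's inequality and (7) give
$$\log\mathbb E_qe^{sU}\le\log2+\tfrac32k\lambda^3+m\lambda\log(1/\lambda)\le2m.$$
By Jensen's inequality and $s\ge3\lambda/4$,
$$\mathbb E_qU_+\le s^{-1}\log(1+e^{2m})\le8m^{2/3}k^{1/3}. \tag{13}$$
Finally,
$$f(x)\le F+L\big(\|x'\|-\sqrt{2k}\big)_+\le F+LU_+/\sqrt{2k}.$$
The right side of (8) equals $\mathbb E_qf$, so it is at most $F+6Lm^{2/3}k^{-1/6}$. Lemma 2 completes the proof. ∎

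Inequalities (12) and (13) do not use the Lipschitz assumption.

### A.5 Finite Samples

*Proof of Proposition 7.* The constraints give moment matching. There are $D-1$ of them, so a vertex has at most $D-1$ fractional coordinates. Applying Lemma 2 to the empirical measures gives
$$\hat\rho=\inf\big\{\hat{\mathbb E}_1P_+/\hat{\mathbb E}_2P:\ \deg P\le k,\ \|P\|_1=1,\ \hat{\mathbb E}_2P>0\big\}.$$
By Theorem 5, $\|P\|_1=1$ implies $\|P\|_2\le B:=3^{K/2}$.

Let $\phi=(\phi_1,\dots,\phi_D)$ be an orthonormal basis of the polynomials of degree at most $k$ in $L^2(p_2)$. With $A$ as in (9), let $w=t(p_2/p_1)\mathbf 1_{A^c}$. Then $0\le w\le1$ and $\mathbb E_1[w^2\|\phi\|^2]\le tD$. We obtain
$$\mathbb E\sup_{\|P\|_2\le B}\big|(\hat{\mathbb E}_2-\mathbb E_2)P\big|\le B\sqrt{\frac D{n_2}},\qquad \mathbb E\sup_{\|P\|_2\le B}\big|(\hat{\mathbb E}_1-\mathbb E_1)(wP)_+\big|\le4B\sqrt{\frac{tD}{n_1}}.$$
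The first bound is Cauchy–Schwarz in the basis $\phi$. The second also uses symmetrization and the Rademacher contraction principle. By Markov's inequality, with probability at least $1-\delta$ the two suprema are at most $\eta$ and $\eta t$, respectively.

On this event, take $P$ as in the infimum and put $y=\mathbb E_2P_+$. Since $\mathbb E_2P\ge-\eta$, we have $y\ge(1-\eta)/2$. By (9),
$$\hat{\mathbb E}_1P_+\ge\hat{\mathbb E}_1[wP_+]\ge t(y-2\eta),\qquad\text{while}\qquad\hat{\mathbb E}_2P\le y+\eta.$$
The ratio is at least $t\big(1-3\eta/(y+\eta)\big)\ge t(1-6\eta)$. ∎

### A.6 Case Studies

*Proof of Corollary 8.* For the last three rows it suffices to consider large $k$, since $\rho_k$ is nonincreasing.

**Shifts.** An affine change of variables reduces a shared covariance to the identity. Then $f(x)=\Delta^2/2-\langle\mu,x\rangle$ and $\mathrm{KL}=\Delta^2/2$. Apply Theorem 6 with $m=1$ and $L=\Delta$.

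**Mixtures.** Here $f$ is Lipschitz and $f(x)=\min_j\langle-\mu_j,x\rangle+O(1)$, uniformly in $x$. By the minimax theorem,
$$\max_{\|x\|\le1}\min_j\langle-\mu_j,x\rangle=\mathrm{dist}(0,\mathrm{conv}\{\mu_j\}).$$
Apply Theorem 6.

**Unequal covariances.** Now $f(x)=\frac12x^\top(\Sigma^{-1}-I)x+O(1+\|x\|)$, and the largest eigenvalue of $\Sigma^{-1}-I$ is $\theta$. Inequalities (8) and (13), with $m=d$, give $\log(1/\rho_k)\le\theta k+O(\sqrt k)$. For the reverse bound, use (12) with $\tau=2\sigma$ and with $a$ a top eigenvector of length $\sqrt{2k}$.

**Exponentials.** These are the laws of $\|x\|^2/2$ under $\mathcal N(0,I_2)$ and $\mathcal N(0,I_2/(1+\theta))$. Averaging over rotations shows that radial rules are optimal for this Gaussian pair. The rotational averages of polynomials of degree at most $2k$ are exactly the polynomials of degree at most $k$ in $\|x\|^2$. Hence $\rho_k$ for the exponential pair equals $\rho_{2k}$ for the Gaussian pair, and the preceding case applies.

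**Optimality of $K$.** For a shift, $\mathcal F(\varepsilon)\sim\Delta\sqrt{2\varepsilon}$. For the exponential pair, $f(x)=\theta x-\log(1+\theta)$. If $\mathrm{KL}(q\|p_2)\le\varepsilon$, then (F1) gives $\mathbb E_qx\le(\varepsilon-\log(1-s))/s$ for each $s\in(0,1)$. Thus $\mathcal F(\varepsilon)\le(1+o(1))\theta\varepsilon$. Replacing $K$ by $cK$ with $c<1$ would contradict the first and fourth rows, respectively. ∎

*Proof of Proposition 9.* Write $r=p_1/p_2$.

**Upper bound.** First, $\rho_{k,\varepsilon}\ge\rho_k$. Second, take $t=\exp(-\Delta\sqrt{2h}-\Delta^2/2)$ and $w=\min(1,t/r)$. The Gaussian tail bound gives $p_2(r<t)\le\varepsilon$, so $\rho\ge(1-\varepsilon)t$. Moreover,
$$\chi^2(p\|p_2)=\frac{\mathrm{Var}_2(\min(r,t))}{(1+\rho)^2}\le t^2\,p_2(r<t)\le\varepsilon.$$
By Cauchy–Schwarz, (3) holds at every degree. Use the better of these two rules.

**Lower bound.** Fix $\eta\in(0,1)$, and put $j=\lfloor(1-\eta)\min\{k,h/\log3\}\rfloor$. Use the polynomial (11) with degree parameter $j$, $m=1$, $a=-\sqrt{2j}\,\mu/\Delta$ and $\tau=2\sigma$. Normalize it so that $\mathbb E_2P=1$. Then
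$$\|P\|_1\le\tfrac53,\qquad\mathbb E_1P_+\le\tfrac43e^{-\Delta(\sqrt{2j}-2\sigma)}.$$
Theorem 5 gives $\|P\|_2\le\frac53\,3^{j/2}$. Every rule satisfying (3) therefore has
$$\rho=\mathbb E_1[wP]+(1+\rho)(\mathbb E_2P-\mathbb E_pP)\le\tfrac43e^{-\Delta(\sqrt{2j}-2\sigma)}+5\sqrt{3^j\varepsilon}.$$
The last term is at most $5e^{-\eta h/2}$. It is negligible compared with the first because $j\le h$. Let $k,h\to\infty$ and then $\eta\downarrow0$. ∎

*Proof of Corollary 10.* Feasibility is monotone in $k$. It therefore suffices to consider $\Delta\to0$ with $\Delta\sqrt{2k}\to c>0$, and to show that the threshold is $b=e^{-2c}$. Put $r(x)=e^{\Delta x-\Delta^2/2}$.

**Necessity.** Corollary 8 gives $\rho\le e^{-c}+o(1)$. Take $Q$ from Lemma 12 with $a=\sqrt{2k}$. Exactness and Jensen's inequality give
$$\rho=\mathbb E_1[wQ^2]\ge b\,\mathbb E_2[rQ^2]\ge b\,e^{\Delta(\sqrt{2k}-\sigma)-\Delta^2/2}=be^c+o(1).$$
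Hence $b\le e^{-2c}$.

**Sufficiency.** Suppose $b<e^{-2c}$, and put $\rho=\sqrt b$. For rules with $b\le w\le1$, the support function in the proof of Lemma 2 becomes $\mathbb E_1[P_+-bP_-]$, where $P_-=(-P)_+$. We must therefore show that
$$\mathbb E_2\big[(r-\rho)P_++(\rho-br)P_-\big]\ge0\qquad\text{whenever }\deg P\le k. \tag{14}$$
Let $y=\sqrt{2k}+1$. For small $\Delta$, both coefficients in (14) exceed a fixed positive constant on $[-y,y]$. Elsewhere they are at least $-e^{\Delta|x|}$.

For $0\le\beta\le y$, completing the square gives $\mathbb E_2[e^{\beta|x|}\mathbf 1\{|x|>y\}]\le e^{\beta y-y^2/2}$. Apply this with $\beta=\Delta/\lambda$ and $\lambda=\frac12k^{-1/3}$. Hölder's inequality and (6) yield
$$\mathbb E_2\big[|P|e^{\Delta|x|}\mathbf 1\{|x|>y\}\big]\le e^{1/16+\Delta y-\lambda(y^2/2-k)}\|P\|_1=o(1)\|P\|_1,$$
uniformly in $P$. Thus $[-y,y]$ carries a $1-o(1)$ share of $\|P\|_1$, and the negative contribution from its complement is $o(\|P\|_1)$. This proves (14). ∎
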